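# Limits of dynamical replica analysis with finitely many local order parameters on bounded-degree random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum entropy closures of the Glauber dynamics of Ising systems on random graphs with bounded degrees and finitely many bond values. We allow any finite set of local order parameters that includes the magnetization and the energy, and we evaluate all averages exactly, without assuming replica symmetry. We prove that the canonical closure always relaxes to equilibrium: as the system size diverges, its excess free energy per spin is $O(1/t)$. The same holds for the microcanonical closure when the bonds have no ferromagnetic bias, provided that either the closed dynamics or the equilibrium large deviations have a thermodynamic limit. For a low temperature antiferromagnet in a suitable field on a random regular graph, these closures therefore overestimate the late-time density of up spins, by a factor of at least $2-o(1)$ as the degree grows. No finite enlargement of the set of local order parameters removes this error.

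---

Dynamical replica theory (DRT) closes the equations for a few macroscopic observables by replacing the microscopic distribution with the one of maximum entropy [1]. Hatchett, Pérez Castillo, Coolen and Skantzos [2] extended it to disordered Ising systems on finitely connected graphs, following work on the dilute ferromagnet [3]. In some of their examples the theory relaxes faster than the simulations. They point to two possible refinements: more order parameters, and replica symmetry breaking (RSB). For the dilute $p$-spin model, Machado, Mulet and Ricci-Tersenghi [4] later found numerically that the second level of a tree-factorized hierarchy passes the energy at which simulations stop, and ends in the paramagnetic state. They argued that higher levels would not repair this. That leaves open whether a better choice of observables, with an exact treatment of the maximum entropy measure, could describe glassy arrest.

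In this letter we prove that this is impossible for finitely many local observables in the canonical formulation. We prove the same for the microcanonical formulation, under a condition on the bonds and assuming a thermodynamic limit. There the entropy need not be concave, so macroscopic traps must be excluded by a separate argument. We then give an example in which the resulting error has a lower bound independent of the order parameters.

Our model has $N$ spins $s_i=\pm1$ on a graph drawn uniformly from the simple graphs with $NP(k)$ sites of degree $k$. Here $P$ is a distribution on $\{1,\dots,c\}$ with rational weights. The size $N$ runs over the multiples of a fixed integer chosen so that all $NP(k)$ are even. The bonds are i.i.d. from a distribution $Q(J)$ of finite support. The Hamiltonian, local fields and flip rates are

$$H=-\sum_{(ij)}J_{ij}s_is_j-\theta\sum_is_i,\qquad h_i=\sum_{j\sim i}J_{ij}s_j+\theta,\qquad w_i=\tfrac12[1-s_i\tanh\beta h_i],$$

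with $0<\beta<\infty$. The generator is $\mathcal Lg(\mathbf s)=\sum_iw_i(\mathbf s)[g(F_i\mathbf s)-g(\mathbf s)]$, where $F_i$ flips spin $i$. It obeys detailed balance with respect to $\pi=e^{-\beta H}/Z$. All rates are at least some constant $w_0>0$, so any assignment of $j$ spins has $\pi$-probability at least $w_0^j$. We put $\Gamma=\ln(1/w_0)$. Initially the spins are independent with mean $m_0\in(-1,1)$.

The *pattern of radius $r$* at site $i$ is the isomorphism class of the subgraph induced by the sites within distance $r$, rooted at $i$, with its bonds and spins. An *order parameter set* is a vector

$$\boldsymbol\Omega(\mathbf s)=\frac1N\sum_i\phi(\text{pattern of radius }r\text{ at }i)\in\mathbb R^d,$$

where $r\ge1$, $d$ and $\phi$ do not depend on $N$. We require $m=N^{-1}\sum_is_i$ and $e=H/N$ to be linear combinations of its components. A *shell* is a non-empty level set of $\boldsymbol\Omega$.

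Both closures have the form

$$\ln\frac{p_t}{\pi}\in\mathcal F,\qquad \frac{d}{dt}\langle g\rangle_t=\langle\mathcal Lg\rangle_t\quad\text{for all }g\in\mathcal F,\tag{1}$$

where brackets denote averages over $p_t$ on the given graph.

In the *canonical* closure $\mathcal F$ consists of the affine functions of $\boldsymbol\Omega$. For $\boldsymbol\Omega=(m,e)$ this is the pseudo-temperature scheme of [2], with exact averages in place of belief propagation.

In the *microcanonical* closure $\mathcal F$ consists of all functions of $\boldsymbol\Omega$. Since the constraints are now sharp, we take $\phi$ to be integer valued. Equation (1) then describes Glauber dynamics with the probability continually equipartitioned within each shell, which is the original prescription of [1,2].

In either case (1) has a unique solution for all $t\ge0$. The means $\langle g\rangle$ parametrize the exponential family smoothly by the relative interior of a polytope. The boundary is never reached, because $\mathcal Lg\ge-Ng$ when $g\geq0$. The averages in (1) are the quantities that a replica calculation, with or without RSB, sets out to compute.

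We measure the distance from equilibrium by

$$K_t=\frac1N\Big\langle\ln\frac{p_t}{\pi}\Big\rangle_t\in[0,\Gamma],$$

which is $\beta$ times the excess free energy per spin. We write $\mathbb E$ for the disorder average, and w.h.p. for "with probability tending to one as $N\to\infty$". Constants $C$ depend only on the model and on $\boldsymbol\Omega$, and may change from line to line.

**Theorem 1.** *For every order parameter set, w.h.p. the canonical closure obeys $K_t\le C(t^{-1}+N^{-1/2})$ for all $t>0$.*

For the second result, let $\mathbf n(\mathbf s)$ be the vector of frequencies of the patterns of radius $4r$. We need one of two forms of thermodynamic limit.

- **(A)** For each $t$, the law of $\boldsymbol\Omega$ under the disorder-averaged microcanonical closure converges as $N\to\infty$.
- **(B)** Under $\pi$, the vector $\mathbf n$ obeys a large deviation principle with a non-random rate function $\Phi$. That is, w.h.p. $N^{-1}\ln\pi(\mathbf n\in W)$ is at most $-\inf_W\Phi+o(1)$ for each closed set $W$, and at least $-\inf_W\Phi-o(1)$ for each open set $W$.

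Condition (A) is weaker than the deterministic, self-averaging evolution that DRT takes for granted. Condition (B) is an analogue of the convergence conjectured in [5]. We do not prove either condition here.

**Theorem 2.** *Suppose that $Q(-J)\ge Q(J)$ for all $J>0$. For every integer-valued $\phi$ for which (A) or (B) holds, the microcanonical closure obeys $\limsup_N\mathbb EK_t\le C/t$ for all $t>0$.*

The condition on $Q$ admits antiferromagnets and symmetric spin glasses, in any field and at any positive temperature.

Both proofs start from the standard fact that maximum entropy closures inherit the H-theorem [6]. Put $q_i(\mathbf s)=p_t(\mathbf s)w_i(\mathbf s)$ and

$$I_t=\frac1N\sum_{i,\mathbf s}\Big(\sqrt{q_i(\mathbf s)}-\sqrt{q_i(F_i\mathbf s)}\Big)^2 .$$

By (1), $N\dot K_t=\langle\mathcal L\ln(p_t/\pi)\rangle_t$. Detailed balance and the inequality $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$ give

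$$\dot K_t=-\frac1{2N}\sum_{i,\mathbf s}[q_i(\mathbf s)-q_i(F_i\mathbf s)]\ln\frac{q_i(\mathbf s)}{q_i(F_i\mathbf s)}\le-2I_t.\tag{2}$$

The true dynamics also obeys (2), and it is well known that small entropy production implies local equilibrium [7]. Our task is to show that, for the closures, it implies global equilibrium.

Let $U$ be the set of sites whose ball of radius $2r$ is not a tree. Call the graph *good* if $|U|\le\sqrt N$ and every bond-labelled tree that can occur as such a ball occurs at $\nu_0N$ sites or more. For a small constant $\nu_0>0$ the graph is w.h.p. good, by local convergence to a branching process and the scarcity of short cycles. By a *tree pattern* we mean one of these trees of radius $2r$ with any assignment of spins.

For any pattern $a$, let $w_a$ be the flip rate of its root and let $\bar a$ be the pattern with the root flipped. A flip at a site with tree pattern $a$ changes $N\boldsymbol\Omega$ by a vector $\mathbf v_a$ that depends only on $a$, and $\mathbf v_{\bar a}=-\mathbf v_a$. We define the *imbalance* of a configuration by

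$$D(\mathbf s)=\sum_b|d_b|,\qquad d_b=w_bn_b-w_{\bar b}n_{\bar b},$$

where $b$ runs over the patterns of radius $4r$. The quantities $\boldsymbol\Omega$ and $D$, and the frequencies $n_a$ of tree patterns, are Lipschitz functions of $\mathbf n$. Changing one spin or one edge changes $\mathbf n$ by $O(1/N)$.

**Lemma 1.** *We have $\langle D^2\rangle_t\le CI_t+C/N$. There is also a constant $\nu>0$ such that, on a good graph, every configuration and every tree pattern $a$ obey*

$$|w_an_a-w_{\bar a}n_{\bar a}|\le D,\qquad n_a\ge\nu-CD.\tag{3}$$

*Proof.* Let $\sum'$ run over the pairs $(i,\mathbf s)$ in which $i$ has pattern $b$. Substituting $\mathbf s\to F_i\mathbf s$ in the second term of each bracket gives

$$\frac1N{\sum}'d_b(\mathbf s)[q_i(\mathbf s)-q_i(F_i\mathbf s)]=\langle d_b^2\rangle+O(1/N),$$

$$\frac1N{\sum}'d_b(\mathbf s)^2[q_i(\mathbf s)+q_i(F_i\mathbf s)]\le\langle d_b^2\rangle+O(1/N).$$

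Since $z(x-y)\le(\sqrt x-\sqrt y)^2+\frac12z^2(x+y)$, we get $\langle d_b^2\rangle\le2I_t+O(1/N)$. There are finitely many $b$, so the first claim follows.

The first inequality in (3) follows by summing $d_b$ over the patterns $b$ that extend $a$.

For the second, let $V$ bound the size of a ball of radius $2r$. Let the tree patterns $a,a'$ differ in one spin, which need not be the root. Define $T(a,a')$ as $N^{-1}\sum w_j(\mathbf s)$, summed over the pairs $(i,j)$ for which flipping $j$ turns the pattern at $i$ from $a$ into $a'$. For given $j$, the number of such $i$ is a function $\chi(b)\le V$ of the radius-$4r$ pattern $b$ at $j$. For the reverse transition this number is $\chi(\bar b)$. Hence

$$T(a,a')-T(a',a)=\sum_b\chi(b)d_b\le VD.$$

Also $T(a,a')\ge w_0n_a$ and $T(a',a)\le Vn_{a'}$. Therefore $n_{a'}\ge(w_0/V)n_a-D$. Each bond-labelled tree carries some pattern of frequency at least $\nu_02^{-V}$, and its other patterns are within $V$ flips of that one. Iterating the last inequality proves (3). ∎

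*Proof of Theorem 1.* Take a good graph with $N$ large, and write $p_t/\pi\propto\exp(N\mathbf y\cdot\boldsymbol\Omega)$. At a site with tree pattern $a$ we have $q_i(F_i\mathbf s)/q_i(\mathbf s)=e^{\mathbf y\cdot\mathbf v_a}$. Hence

$$I_t\ge w_0\langle n_a\rangle_t\,(e^{\mathbf y\cdot\mathbf v_a/2}-1)^2 .$$

If $I_t$ is below a small constant, Lemma 1 gives $\langle n_a\rangle_t\ge\nu/2$ for all tree patterns. Applying the last bound to both $a$ and $\bar a$ gives $|\mathbf y\cdot\mathbf v_a|\le C\sqrt{I_t}$. With the spins in $U$ held fixed, $\ln(p_t/\pi)$ therefore varies by at most $CN\sqrt{I_t}$. This bounds the relative entropy conditional on those spins. Their marginal contributes at most $\Gamma|U|$, so

$$K_t\le C\sqrt{I_t}+\Gamma N^{-1/2}.$$

For larger $I_t$ the same bound follows from $K_t\le\Gamma$. By (2), the quantity $z=K_t-\Gamma N^{-1/2}$ obeys $\dot z\le-2z^2/C^2$ while it is positive. Thus $z\le C^2/2t$. ∎

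The microcanonical closure has no Lagrange parameters to control, and it could in principle stop at a local minimum of the free energy. We exclude this with two lemmas. The first says that configurations of small imbalance can be moved into any nearby shell at a cost of second order.

**Lemma 2.** *Let $\phi$ be integer valued, and let $\Sigma$ be a shell with value $\boldsymbol\omega$ on a good graph. If all configurations in a set $S$ have $D\le\epsilon$ and $|\boldsymbol\Omega-\boldsymbol\omega|\le\epsilon$, then*

$$\pi(\Sigma)\ge\pi(S)\exp(-CN\epsilon^2-C\sqrt N).$$

*Proof.* We may assume that $S$ is non-empty and $\epsilon\ge N^{-1/2}$. Since $\pi(\Sigma)\ge e^{-\Gamma N}$, we may also assume that $\epsilon$ is below a small constant.

Fix $\mathbf s^*\in\Sigma$. In every member of $S$, reset the spins in $U$ to agree with $\mathbf s^*$. Divide the resulting set according to the polynomially many values of $\mathbf n$, and let $S_0$ be the heaviest class. Then $\pi(S_0)\ge\pi(S)e^{-C\sqrt N}$. On $S_0$ we have $D\le C\epsilon$, and $\boldsymbol\Omega$ has a single value $\boldsymbol\omega_0$ within $C\epsilon$ of $\boldsymbol\omega$.

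Members of $S_0$ differ from $\mathbf s^*$ only outside $U$. So $N(\boldsymbol\omega-\boldsymbol\omega_0)$ lies in the lattice generated by the vectors $\mathbf v_a\in\mathbb Z^d$. Expand it in a fixed basis of this lattice, and write each basis vector and its negative as a sum of vectors $\mathbf v_a$. This gives

$$N(\boldsymbol\omega-\boldsymbol\omega_0)=\mathbf v_{a_1}+\dots+\mathbf v_{a_\ell},\qquad\ell\le CN\epsilon .$$

Let $S_j$ consist of all configurations obtained from $S_{j-1}$ by flipping one site with pattern $a_j$. Then $S_\ell\subseteq\Sigma$. Counting these flips from both ends and using detailed balance gives, with $a=a_j$,

$$\sum_{\mathbf s\in S_{j-1}}\pi(\mathbf s)\,w_an_a(\mathbf s)\le\sum_{\mathbf s\in S_j}\pi(\mathbf s)\,w_{\bar a}n_{\bar a}(\mathbf s).$$

Every configuration here is within $\ell$ flips of $S_0$. By (3), both $w_an_a$ and $w_{\bar a}n_{\bar a}$ are then within $C\epsilon$ of the value of $w_an_a$ on $S_0$, which is at least $w_0\nu/2$. Hence $\pi(S_j)\ge e^{-C\epsilon}\pi(S_{j-1})$. Multiplying these $\ell$ inequalities proves the lemma. ∎

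The second lemma supplies a gain of first order. Enlarging the system by a factor $1+\delta$ does not increase the total free energy cost of a macroscopic state, if the state is allowed to move by $O(\delta)$. The proof uses the interpolation method [8], in a form adapted from Salez [9]. The idea of allowing arbitrary weights on the larger subsystem goes back to Aizenman, Sims and Starr [10].

**Lemma 3.** *Suppose that $Q(-J)\ge Q(J)$ for all $J>0$. Fix $\delta\in(0,1]$, $g\ge0$ and a set $W$ of frequency vectors. Let $N\to\infty$ along any sequence, with $N'/N\to1+\delta$. Suppose that, at size $N$, the bound $\pi(\mathbf n\in W)\ge e^{-Ng-o(N)}$ holds with probability bounded away from zero. Then w.h.p., at size $N'$,*

$$\pi\big(\mathrm{dist}(\mathbf n,W)\le C\delta\big)\ge e^{-Ng-o(N)}.$$

*Proof.* We generate the graphs by matching half-edges uniformly, and temporarily allow patterns with loops and multiple edges. The probability of a simple graph is bounded away from zero, so it suffices to work in this model. We use Azuma's inequality for random matchings [11]: a function that changes by $O(1)$ when two edges are switched, or when one bond is changed, has fluctuations of order at most $\sqrt{N'}$.

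Split the sites of $G_{N'}$ into $N$ old and $M=N'-N$ new ones, each side having degree distribution $P$. Let $G^\circ$ consist of the edges and bonds within the two sides. Each side is left with the same even number $\gamma\le cM$ of free half-edges. Consider two completions of $G^\circ$:

1. Match the two sides uniformly to each other. This gives $G_{N'}$.
2. Match each side uniformly within itself. This gives a disjoint union $G_N\cup G_M$. Each part has the correct law, by symmetry under permutations of its half-edges.

Let $A$ be any non-empty set of configurations determined by $G^\circ$. Let $Z_1(A)$ and $Z_2(A)$ be the partition sums of the two completions, restricted to $A$. We claim that, for all sizes $N$ and $M$,

$$\mathbb E[\ln Z_1(A)\,|\,G^\circ]\ge\mathbb E[\ln Z_2(A)\,|\,G^\circ]-CN'^{2/3}.\tag{4}$$

In any partial completion, adding an edge between sites $i$ and $j$ changes $\ln Z(A)$ on average by

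$$\Delta_{ij}=\mathbb E_J\ln\cosh\beta J-\sum_{k\ge1}\frac1k\,\mathbb E_J[(-\tanh\beta J)^k]\,\langle s_is_j\rangle_A^k ,$$

where $\langle\cdot\rangle_A$ is the current Boltzmann average restricted to $A$. Our condition on $Q$ makes each $\mathbb E_J[(-\tanh\beta J)^k]$ non-negative. The matrices $\langle s_is_j\rangle_A^k$ are entrywise powers of a Gram matrix, so they are positive semidefinite. For any two probability distributions $\mu,\mu'$ on sites it follows that

$$\mu^{T}\Delta\mu'\ge\tfrac12\big(\mu^{T}\Delta\mu+\mu'^{T}\Delta\mu'\big).\tag{5}$$

Put $u=\lceil N'^{2/3}\rceil$. One edge changes $\ln Z(A)$ by $O(1)$, so (4) is immediate if $\gamma\le2u$. Otherwise make $\gamma-2u$ uniformly random pairings of free half-edges. Let $j$ of them go across, and let each of the others lie within a side chosen by a fair coin. Impossible pairings are skipped. Call the resulting mean of $\ln Z(A)$ $f_j$.

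By Hoeffding's inequality, each side retains at least $u$ free half-edges, except with probability $O(e^{-N'^{1/3}/C})$. That exception is negligible because $|\ln Z(A)|\le CN'$. Outside it, the order of the pairings does not affect the law of the matching. So $f_j$ and $f_{j+1}$ differ only in whether the last pairing is internal or across.

Apply (5) with $\mu,\mu'$ the laws of the site of a uniformly chosen free half-edge on each side. Sampling without replacement changes each term by $O(1/u)$, so $f_{j+1}\ge f_j-C/u$. Finally, $2u$ further edges turn the case $j=0$ into completion 2 and the case $j=\gamma-2u$ into completion 1. This proves (4).

When $A$ contains all configurations, (4) says that $\mathbb E\ln Z$ is superadditive up to an error $O(N'^{2/3})$. Hence $N^{-1}\mathbb E\ln Z$ converges, by the de Bruijn–Erdős theorem [12]. Concentration then gives, w.h.p.,

$$\ln Z(G_{N'})=\ln Z(G_N)+\ln Z(G_M)+o(N).\tag{6}$$

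Now consider the least number of edges of $G_N$ that must be changed to reach a graph satisfying the bound in the hypothesis. This number is concentrated, and it is zero with probability bounded away from zero. It is therefore $o(N)$ w.h.p. Changing $o(N)$ edges moves $\mathbf n$ by $o(1)$ and multiplies $\pi$ by $e^{o(N)}$. So on $G_N$, w.h.p.,

$$\pi\big(\mathrm{dist}(\mathbf n,W)\le\delta\big)\ge e^{-Ng-o(N)}.$$

For any configuration, the frequency vectors computed on $G_N$, on the old part of $G^\circ$ and on $G_{N'}$ differ by at most $C_0\delta$, for a constant $C_0$. Let $A$ consist of the configurations whose vector on the old part of $G^\circ$ is within $(C_0+1)\delta$ of $W$. This set is determined by $G^\circ$, and w.h.p.

$$Z_2(A)\ge e^{-Ng-o(N)}Z(G_N)Z(G_M).$$

By (4) and concentration given $G^\circ$, the same bound holds w.h.p. for $Z_1(A)$. Divide by $Z(G_{N'})$ and use (6). On $G_{N'}$ every member of $A$ has $\mathrm{dist}(\mathbf n,W)\le(2C_0+1)\delta$, which completes the proof. ∎

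*Proof of Theorem 2.* For a shell $\Sigma$ put $x(\Sigma)=-N^{-1}\ln\pi(\Sigma)\le\Gamma$. Let $D(\Sigma)^2$ be the mean of $D^2$ over $\Sigma$. At least half of $\Sigma$ has $D\le2D(\Sigma)$. Both $p_t$ and $\pi$ are uniform on each shell, so $p_t/\pi\le1/\pi(\Sigma)$ on $\Sigma$. Together with Lemma 1 this gives

$$K_t\le\langle x(\Sigma)\rangle_t,\qquad\langle D(\Sigma)^2\rangle_t\le CI_t+C/N.\tag{7}$$

Let $\kappa(t)=\limsup_N\mathbb EK_t$. We will show that, for all $t>0$ and $\delta\in(0,1]$,

$$\kappa(2t)\le C_1\delta+\frac{C_1\kappa(t)}{\delta t}.\tag{8}$$

This suffices. For $t\ge4C_1$ choose $\delta=4C_1/t$. Then $z(t)=t\kappa(t)$ obeys $z(2t)\le8C_1^2+z(t)/2$. Since $z$ is bounded on $(0,8C_1]$, it is bounded everywhere.

*Assume (A).* Fix a time $\tau$ and an integer $L$. Choose sizes $N_0=N,N_1,\dots,N_L$ with $N_\ell/N\to(1+\delta)^{-\ell}$. Let $\lambda$ be the limit law of $\boldsymbol\Omega$ at time $\tau$. Divide the bounded range of $\boldsymbol\Omega$ into finitely many cells $B$ of diameter at most $\delta$, whose boundaries have $\lambda$-measure zero. Pass to a subsequence along which

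$$\epsilon_\ell(B)^2=\lim\frac{\mathbb E\langle D^2\,\mathbf 1_{\boldsymbol\Omega\in B}\rangle_\tau}{\mathbb E\langle\mathbf 1_{\boldsymbol\Omega\in B}\rangle_\tau}\qquad(\text{at size }N_\ell)$$

exists for all $\ell$ and all $B$ with $\lambda(B)>0$. For such a cell define

$$g_L=\Gamma,\qquad g_{\ell-1}=\frac{g_\ell}{1+\delta}+C(\delta^2+\epsilon_\ell^2).$$

We claim that, w.h.p. at size $N_\ell$, all shells with value in $B$ have $x(\Sigma)\le g_\ell+o(1)$.

The claim is trivial for $\ell=L$. Suppose it holds for some $\ell\ge1$. By Markov's inequality, the shells in $B$ with $D(\Sigma)^2\le2(\epsilon_\ell^2+\delta^2)$ carry disorder-averaged probability at least $\lambda(B)/2-o(1)$. Such a shell therefore exists with probability bounded away from zero. By the induction hypothesis, the bound

$$\pi\big(\boldsymbol\Omega\in B,\ D\le3(\epsilon_\ell+\delta)\big)\ge e^{-N_\ell g_\ell-o(N)}$$

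also holds with probability bounded away from zero.

By Lemma 3, w.h.p. at size $N_{\ell-1}$ the same lower bound holds for the set of configurations with $\mathrm{dist}(\boldsymbol\Omega,B)\le C\delta$ and $D\le C(\epsilon_\ell+\delta)$. Lemma 2, applied to this set and to each shell in $B$, proves the claim for $\ell-1$.

Now solve the recursion for $g_0$, average over cells with weights $\lambda(B)$, and use (7). Cells with $\lambda(B)=0$ contribute $o(1)$. The result is

$$\mathbb EK_\tau^{(N)}\le\Gamma(1+\delta)^{-L}+C\delta+C\sum_{\ell=1}^L(1+\delta)^{-\ell}\,\mathbb EI_\tau^{(N_\ell)}+o(1).$$

Every subsequence has a further subsequence of the kind we used, so this holds along the full sequence. Average it over $\tau\in[t,2t]$, using bounded convergence for the error term. By (2) we have $K_{2t}\le K_\tau$ and $\int_t^{2t}I_\tau\,d\tau\le K_t/2$. Letting $N\to\infty$ and then $L\to\infty$ gives (8).

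*Assume (B).* Cover the simplex of frequency vectors by finitely many closed cells $W$ of diameter at most $\delta$. A cell with $\inf_W\Phi=\infty$ is w.h.p. unoccupied, because $\pi(\mathbf s)\ge e^{-\Gamma N}$. For every other cell, apply Lemma 3 to its open $\delta$-neighbourhood, passing from a size close to $N/(1+\delta)$ to size $N$. The two bounds in (B) then give, w.h.p.,

$$\pi\big(\mathrm{dist}(\mathbf n,W)\le C\delta\big)\ge\pi(\mathbf n\in W)^{1/(1+\delta)}e^{-o(N)}.$$

Given a shell $\Sigma$, choose the cell containing the largest number of its configurations with $D\le2D(\Sigma)$. Then $\pi(\mathbf n\in W)\ge\pi(\Sigma)e^{-o(N)}$. Lemma 2, applied to the set on the left of the last display, yields uniformly in $\Sigma$

$$x(\Sigma)\le\frac{x(\Sigma)}{1+\delta}+C[\delta^2+D(\Sigma)^2]+o(1).$$

By (7), $\mathbb EK_\tau\le C\delta+C\,\mathbb EI_\tau/\delta+o(1)$. Averaging over $\tau\in[t,2t]$ again gives (8). ∎

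These results concern late times. On a fixed time interval, adding order parameters does improve the theory as anticipated in [2]. This follows from the standard bound on the spread of disagreements (see e.g. [13]), and we include it for comparison.

**Proposition.** *If $\boldsymbol\Omega$ contains the frequencies of all patterns of radius $r$, then either closure obeys*

$$|\langle m\rangle_t-\langle m\rangle_t^{\rm true}|\le4t\sum_{\ell\ge r}\frac{(ct)^\ell}{\ell!}.$$

*Proof.* Let $\mathcal L_i$ update only the sites within distance $r-1$ of $i$. The function $u_\tau=N^{-1}\sum_ie^{\tau\mathcal L_i}s_i$ lies in $\mathcal F$. Under both the closure and the true dynamics we therefore have

$$\frac d{d\tau}\langle u_{t-\tau}\rangle_\tau=\frac1N\sum_i\big\langle(\mathcal L-\mathcal L_i)e^{(t-\tau)\mathcal L_i}s_i\big\rangle_\tau .$$

Only flips at distance $r$ from $i$ contribute. Couple two copies of the restricted dynamics through common update times and random numbers. Such a flip can affect $s_i$ only through $\ell\ge r$ successive updates along a path to $i$. There are at most $c^\ell$ paths of length $\ell$, each updated in order with probability at most $t^\ell/\ell!$. The derivative is thus at most $2\sum_{\ell\ge r}(ct)^\ell/\ell!$ in modulus. Integrating over $\tau$, and using the common initial distribution, gives the claim. ∎

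We finally turn to an example in which the late-time error is large. Take a random $c$-regular graph with all $J_{ij}=-1$ and $\theta=1-c$. Let $\rho=(1+m)/2$ be the density of up spins.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a $c_0$ such that the following holds for $c\ge c_0$ and $\beta\ge(\ln c)^2$. The true dynamics obeys*

$$\limsup_{N\to\infty}\mathbb E\langle\rho\rangle_t^{\rm true}\le(1+\epsilon)\frac{\ln c}c\qquad\text{for all }t\ge\ln c.\tag{9}$$

*For every order parameter set there is a finite $t_0$ such that the canonical closure obeys*

$$\liminf_{N\to\infty}\mathbb E\langle\rho\rangle_t\ge(2-\epsilon)\frac{\ln c}c\qquad\text{for all }t\ge t_0.\tag{10}$$

*The microcanonical closure also obeys (10), provided that (A) or (B) holds.*

*Proof.* We use two known results, valid for all sufficiently large $c$.

- The largest independent set of the random $c$-regular graph has w.h.p. density $\alpha\ge(2-\epsilon/2)\ln c/c$ [14].
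- An independent set of the $c$-regular tree that is a factor of i.i.d., meaning an automorphism-equivariant measurable function of i.i.d. site labels, has density at most $(1+\epsilon/2)\ln c/c$. This is Theorem 2.1 of Rahman and Virág [15], which sharpens a result of Gamarnik and Sudan [16].

Construct the true dynamics from the initial spins, rate-one Poisson clocks and one uniform random number per update. On the tree, the up spins with no up neighbour at time $t$ form a factor of i.i.d. independent set. By the path count used above, membership of this set is decided within a finite ball, up to a probability that vanishes as the radius grows. Its mean density on the random graph therefore converges to its density on the tree.

A site with $k$ up neighbours has local field $1-2k$. So if $k\geq1$, an update sets it up only when its random number falls in a fixed interval of length at most $e^{-2\beta}$. If both ends of an edge are up at time $t$, then either neither end has been updated, or this happened at the most recent update of either end. The remaining up spins thus have mean density at most $c(e^{-2t}+e^{-2\beta})\le2/c$. This proves (9).

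For the closures, let $Y$ be the number of up spins minus twice the number of edges joining two up spins. Then $H=-2Y+\text{const}$. We have $Y\le N\rho$ always, and $Y=N\alpha$ on a largest independent set. Let $\sigma$ be the binary entropy function. The entropy of $p_t$ is at most $N\sigma(\langle\rho\rangle_t)$, so

$$K_t\ge2\beta(\alpha-\langle\rho\rangle_t)-\sigma(\langle\rho\rangle_t).$$

With $\bar\rho=\mathbb E\langle\rho\rangle_t$, concavity of $\sigma$ gives

$$\bar\rho\ge\mathbb E\alpha-\frac{\sigma(\bar\rho)+\mathbb EK_t}{2\beta}.$$

If $\bar\rho\ge2\ln c/c$ there is nothing to prove. Otherwise $\sigma(\bar\rho)\le2(\ln c)^2/c\le2\beta/c$. By Theorem 1 or 2, we also have $\limsup_N\mathbb EK_t\le2\beta/c$ for all $t$ beyond some $t_0$. Hence $\bar\rho\ge\mathbb E\alpha-2/c-o(1)$, which gives (10) for large $c$. ∎

To summarize, adding local order parameters makes the predicted magnetization arbitrarily accurate on any fixed time interval. Yet every finite canonical closure relaxes to the equilibrium free energy, and so does every microcanonical closure covered by Theorem 2. In our example the error in $m$ at late times is then at least $(2-o(1))\ln c/c$ for every choice of order parameters, so the limits $r\to\infty$ and $t\to\infty$ do not commute. Our averages are exact, and an RSB evaluation of them cannot remove this error.

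We have not treated unbounded degrees, such as those of Poisson graphs, or the microcanonical closure with predominantly ferromagnetic bonds. Within our setting, a theory of glassy arrest needs infinitely many observables, non-local or multi-time observables, or a closure other than maximum entropy.

---

[1] A. C. C. Coolen and D. Sherrington, J. Phys. A **27**, 7687 (1994); S. N. Laughton, A. C. C. Coolen and D. Sherrington, J. Phys. A **29**, 763 (1996).

[2] J. P. L. Hatchett, I. Pérez Castillo, A. C. C. Coolen and N. S. Skantzos, Phys. Rev. Lett. **95**, 117204 (2005); cond-mat/0504313.

[3] G. Semerjian and M. Weigt, J. Phys. A **37**, 5525 (2004).

[4] D. Machado, R. Mulet and F. Ricci-Tersenghi, arXiv:2307.00882.

[5] C. Borgs, J. Chayes and D. Gamarnik, arXiv:1302.4615.

[6] See e.g. C. D. Levermore, J. Stat. Phys. **83**, 1021 (1996).

[7] R. Holley, Commun. Math. Phys. **23**, 87 (1971). For slowly mixing chains see K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, arXiv:2405.20849.

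[8] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002); S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[9] J. Salez, arXiv:1404.6647.

[10] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

[11] N. C. Wormald, in *Surveys in Combinatorics 1999* (Cambridge University Press), p. 239, Theorem 2.19. For general degrees see also [9].

[12] N. G. de Bruijn and P. Erdős, Indag. Math. **14**, 152 (1952), Theorem 23.

[13] A. Montanari and G. Semerjian, cond-mat/0603018.

[14] A. M. Frieze and T. Łuczak, J. Combin. Theory B **54**, 123 (1992).

[15] M. Rahman and B. Virág, Ann. Probab. **45**, 1543 (2017); arXiv:1402.0485.

[16] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017).
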